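# A Short Additive-Noise Proof of the Capacity of the $q$-ary Partial Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** With probability $\varepsilon$, the $q$-ary partial erasure channel (QPEC) conceals its input in a uniformly chosen set of $M$ symbols, and otherwise it reveals the input. Cohen and Cassuto proved that its capacity is $1-\varepsilon\log_q M$. We give a short proof for all $2\le M\le q$ and $0\le\varepsilon\le1$. The output is generated by sliding a random set onto the input, after which each bound on the capacity takes one line. The same construction gives the QPEC coding theorem and its strong converse by counting. For $q$ a prime power and $M>q/2$, we also shorten the proof of Cohen and Cassuto's upper bound on the iterative-decoding threshold.

## I. Introduction

When the reading of a multi-level memory cell stops early, several candidates may remain for the stored level. Cohen and Cassuto [1] modeled this by the *$q$-ary partial erasure channel* (QPEC) and studied low-density parity-check (LDPC) codes over it. Other partial-erasure models followed in [2], [3]. The basic result on the QPEC is its capacity formula [1, Theorem 1], which we regard as the main theorem of that paper.

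The proof in [1] expands the output entropy for a general input, verifies a system of Lagrange equations, and appeals to concavity. The shortest alternatives we know are the two textbook treatments of symmetric channels [4, Sec. 4.5], [5, Sec. 7.2]. The first proves that the uniform input is optimal, by concavity or by the Kuhn–Tucker conditions, and then evaluates the mutual information at that input. The second conditions on the size of the output, counts the output sets with and without knowledge of the input, and checks that a uniform input makes the sets of each size equiprobable.

In this work, we replace these steps by one observation: the QPEC can be simulated by additive noise that is uniform on a set known to the receiver. The proof needs no preliminary optimality argument, no count of output sets, and no calculation of an output or posterior distribution. The textbook arguments are short too, so the saving over them is in steps more than in lines. The saving is larger for the operational meaning of capacity. There, the pigeonhole principle and a union bound take the place of Shannon's coding theorem and its strong converse.

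The closest earlier idea is due to Hayashi and Watanabe [6]. They showed that channels that are regular in the sense of Delsarte and Piret [7] can be converted to additive channels with receiver side information. Our construction is an explicit form of that principle for set-valued outputs. We do not invoke their theorem, and we need a simulation in one direction only.

Section II contains the capacity proof and the coding theorem. Section III, which is independent of it, treats the threshold bound [1, Theorem 10]. Section IV concludes the paper.

## II. The $q$-ary Partial Erasure Channel

### A. Channel model

Fix integers $2\le M\le q$ and a number $\varepsilon\in[0,1]$. The input $X$ is one of $q$ symbols, and the output $Y$ is a set of symbols. Given $X=x$, the output is $\{x\}$ with probability $1-\varepsilon$. With probability $\varepsilon$, a *partial erasure* takes place, and $Y$ is uniform over the $M$-element sets containing $x$.

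The names of the symbols play no role in this definition, so in this section we take them to be the integers modulo $q$. Logarithms are to base $q$. As in [1], the capacity is $C=\max I(X;Y)$, where the maximum is over input distributions.

### B. Capacity

We use the chain rule, the data-processing inequality, and the fact that a variable with at most $k$ values has entropy at most $\log k$ [5, Ch. 2].

**Theorem 1** *(Capacity [1])*. For all $2\le M\le q$ and $0\le\varepsilon\le 1$,
$$C=1-\varepsilon\log_q M$$
$q$-ary symbols per channel use.

**Proof.** Draw a pair $(A,Z)$ independently of $X$, as follows. The set $A$ has size $M$ with probability $\varepsilon$ and size $1$ otherwise, and is uniform given its size. The point $Z$ is uniform in $A$. Now slide $A$ until $Z$ lands on $X$:
$$V=X-Z,\qquad Y=A+V. \tag{1}$$
Given $X$, $Z$ and $|A|$, the set $A$ is uniform over the sets of that size containing $Z$. Its translate $Y$ is therefore uniform over those containing $X$, so (1) is the QPEC.

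Since $Y$ is a function of $(A,V)$, and $(A,Z)$ is independent of $X$, every input satisfies
$$I(X;Y)\le I(X;V\mid A)=H(V\mid A)-H(Z\mid A)\le 1-\mathbb E\log|A|. \tag{2}$$
Since $X$ lies in $Y$ and $|Y|=|A|$, the uniform input satisfies
$$I(X;Y)=1-H(X\mid Y)\ge 1-\mathbb E\log|A|. \tag{3}$$
Finally, $\mathbb E\log|A|=\varepsilon\log M$. ∎

**Example 1.** Let $q=4$, $M=2$ and $X=0$. If $A=\{1,2\}$ and $Z=2$, then $V=2$ and $Y=\{0,3\}$. There are twelve equally likely pairs $(A,Z)$ with $|A|=2$. Each of the outputs $\{0,1\}$, $\{0,2\}$ and $\{0,3\}$ comes from four of them.

Inequalities (2) and (3) do not depend on the distribution of $A$. Thus, for any random non-empty subset $A$ of an abelian group of order $q$, with $Z$ uniform in $A$, the channel (1) has capacity $1-\mathbb E\log|A|$.

**Example 2.** In $\mathbb Z_2^s$, let $A$ be the subgroup of words supported on the last $j$ bits with probability $\varepsilon_j$. Then (1) is the $q$-ary multi-bit channel, and we recover its capacity $1-\sum_j j\varepsilon_j/s$ [2, Theorem 1].

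### C. Block decoding

Let $P(n,N)$ be the smallest average error probability with which one of $N$ equiprobable messages can be sent in $n$ independent uses of the QPEC. The next theorem applies the classical sphere-packing and random-coding arguments to (1), and does not rely on Theorem 1. Bounds of this form for full erasures appear in [8], [9].

**Theorem 2** *(Coding theorem and strong converse)*. Let $K$ be binomial with parameters $n$ and $\varepsilon$, and put $D=NM^K/q^n$. Then
$$1-\mathbb E\min(1,1/D)\le P(n,N)\le \mathbb E\min(1,D). \tag{4}$$
In particular, for fixed $R>0$, the probability $P(n,\lceil q^{nR}\rceil)$ tends to $0$ if $R<1-\varepsilon\log M$, and to $1$ if $R>1-\varepsilon\log M$.

**Proof.** Generate each channel use by (1), and let $K$ be the number of partial erasures.

For the lower bound, fix a code and a decoder, which we may take to be deterministic, and condition on $A_1,\dots,A_n$. There are $NM^K$ equally likely pairs consisting of a message and a noise word $Z^n$. The decoder's answer is a function of $V^n$. Hence two correctly decoded pairs with the same $V^n$ have the same message, and therefore the same $Z^n=X^n-V^n$. At most $q^n$ pairs are thus decoded correctly, and the conditional success probability is at most $\min(1,1/D)$.

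For the upper bound, choose the codewords independently and uniformly. The decoder looks for a codeword in the box $Y_1\times\dots\times Y_n$, which has $M^K$ points and contains the transmitted word. Given the box, each of the other $N-1$ codewords falls in it with probability $M^K/q^n$. The conditional error probability is therefore at most $\min(1,D)$. Some code does at least as well as the average.

Finally, for $N=\lceil q^{nR}\rceil$, the law of large numbers gives $\frac1n\log D\to R-(1-\varepsilon\log M)$ in probability. Both limits now follow from (4). ∎

## III. The Iterative-Decoding Threshold

### A. Message passing and density evolution

We recall the setting of [1]. Let $q$ be a prime power. Consider LDPC codes over $\mathrm{GF}(q)$ with non-zero edge labels and edge-perspective degree polynomials
$$\lambda(x)=\sum_{i\ge2}\lambda_ix^{i-1},\qquad \rho(x)=\sum_{i\ge2}\rho_ix^{i-1}.$$
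Decoder messages are sets containing the correct symbol. Along each edge, a check node sends the sumset of its other incoming messages, each scaled by a non-zero field element. A variable node sends the intersection of its channel output with its other incoming messages.

Density evolution at iteration $l$ describes the message leaving the root of a random tree with $l$ layers of check nodes. The root and the leaves are variable nodes. Each non-leaf variable node has $i-1$ children with probability $\lambda_i$, and each check node has $i-1$ children with probability $\rho_i$. Each variable node is partially erased with probability $\varepsilon$. All these choices are independent.

In *exact* density evolution, the message sets themselves are passed up the tree. In the *cardinality-based* version [1, Sec. IV-A], only their sizes are passed. Each node redraws its incoming sets uniformly, with the given sizes and containing the correct symbols, before applying its rule.

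In either version, let $p_e^{(l)}$ be the probability that the root's message has more than one element. The threshold is the supremum of the $\varepsilon\in[0,1]$ for which $p_e^{(l)}\to0$. We denote the two thresholds by $\varepsilon_{\rm th}$ and $\varepsilon_{\rm th}^{\rm c}$, respectively.

### B. Upper bound on the threshold

Following [1], [10], define
$$g(x)=1-\rho(1-x)-x\rho'(1-x),\qquad h_\varepsilon(x)=\varepsilon\lambda(g(x)),$$
$$\varepsilon^*=\sup\{\varepsilon\in[0,1]:h_\varepsilon^l(\varepsilon)\to0\},$$
where $h_\varepsilon^l$ is the $l$-fold iterate. If the children of a random check node are marked independently with probability $x$, then $g(x)$ is the probability that at least two are marked.

The proof in [1] derives a recursive inequality, differentiates $h_\varepsilon$ to justify iterating it, and studies the limit of the iterates. We keep its key observation that two large sets sum to the whole field. The analytic steps are avoided by exhibiting an event whose probability is exactly $h_\varepsilon^l(\varepsilon)$, in the manner of the and-or tree analysis of [11].

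**Theorem 3** *(Threshold bound)*. Let $q$ be a prime power and $q/2<M\le q$. In both versions of density evolution, $p_e^{(l)}\ge h_\varepsilon^l(\varepsilon)$ for all $l\ge0$. Consequently $\varepsilon_{\rm th}^{\rm c}\le\varepsilon^*$, which is [1, Theorem 10], and also $\varepsilon_{\rm th}\le\varepsilon^*$.

**Proof.** Call a variable node *stuck* if it is partially erased and each of its check children has at least two stuck children. A leaf is stuck with probability $\varepsilon$. By independence of the subtrees, each further layer applies $h_\varepsilon$ to this probability. The root is therefore stuck with probability $h_\varepsilon^l(\varepsilon)$.

We claim that a stuck node sends a set of size $M$. This is clear for leaves. At any other stuck node, by induction, each check child receives two sets of size $M$. Call them $S$ and $T$ after scaling. Since $2M>q$, the sets $S$ and $a-T$ meet for every field element $a$, so $S+T=\mathrm{GF}(q)$. Every check child thus sends the whole field, and the node forwards its channel output unchanged. Only sizes were used, so the claim holds in both versions.

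Hence $p_e^{(l)}\ge h_\varepsilon^l(\varepsilon)\ge 0$. Every $\varepsilon$ with $p_e^{(l)}\to0$ also has $h_\varepsilon^l(\varepsilon)\to0$, and taking suprema completes the proof. ∎

## IV. Conclusion

Generating the QPEC output by sliding a random set onto the input reduces the capacity theorem to the two inequalities (2) and (3). It also identifies the loss $\varepsilon\log_qM$ as the conditional entropy of an additive noise, and gives the coding theorem by counting. The method extends to structured output sets that are invariant in distribution under translation. It does not directly cover sliding windows of consecutive levels without wrap-around, where that symmetry fails.

## References

[1] R. Cohen and Y. Cassuto, "Iterative decoding of LDPC codes over the $q$-ary partial erasure channel," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016. arXiv:1510.05311.

[2] R. Cohen, N. Raviv, and Y. Cassuto, "LDPC codes over the $q$-ary multi-bit channel," arXiv:1706.09146.

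[3] C. Mayer, "On coding for partial erasure channels," Ph.D. dissertation, University of Nebraska–Lincoln, 2018.

[4] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[5] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[6] M. Hayashi and S. Watanabe, "Finite-length analyses for source and channel coding on Markov chains," arXiv:1309.7528.

[7] P. Delsarte and P. Piret, "Algebraic constructions of Shannon codes for regular channels," *IEEE Trans. Inf. Theory*, vol. 28, no. 4, 1982.

[8] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[9] I. Papoutsidakis, R. J. Piechocki, and A. Doufexi, "Non-asymptotic converse bounds via auxiliary channels," arXiv:2101.11490.

[10] R. Cohen and Y. Cassuto, "Estimation of the decoding threshold of LDPC codes over the $q$-ary partial erasure channel," in *Proc. 8th Int. Symp. Turbo Codes and Iterative Information Processing*, 2014.

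[11] M. Luby, M. Mitzenmacher, and M. A. Shokrollahi, "Analysis of random processes via and-or tree evaluation," in *Proc. 9th ACM–SIAM Symp. Discrete Algorithms*, 1998.
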